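\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\title{Learning High-dimensional Simplices in Noisy Regimes:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a sample complexity bound for learning a simplex in $\R^K$ from uniform samples corrupted by Gaussian noise of unknown variance. \citet{saberi2023} state that $\tilde O(K^2/\varepsilon^2)e^{O(K/\SNR^2)}$ samples suffice for error $\varepsilon$, where $\SNR$ is the signal-to-noise ratio. We show that this statement needs a correction, and we prove the corrected form: in total variation, $\tilde O\big(K^2/\varepsilon+K^3/(\SNR\,\varepsilon^2)\big)e^{O(K/\SNR^2)}$ samples suffice. The second term is necessary, so we recover the original bound in every regime where it is true. For the $\ell_2$ distance between densities, $\varepsilon$ must be replaced by $\varepsilon^2$ times the volume. The proof uses only one-dimensional marginals. A single test function locates each facet roughly, and iterating the affine map between two simplices turns this rough bound into a sharp one.
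\end{abstract}

\section{Introduction}
\label{sec:intro}

In spectral unmixing and in the study of mixed tissues, each measurement is a convex combination of a few unknown sources. Finding the sources amounts to learning a simplex from points scattered inside it. In the standard noisy model we observe
\begin{equation}
\label{eq:model}
\by_i=\boldsymbol{V}\boldsymbol{\phi}_i+\sigma\boldsymbol{z}_i,\qquad i=1,\ldots,n.
\end{equation}
The columns of $\boldsymbol V$ are the vertices of an unknown simplex $\cS\subset\R^K$, the $\boldsymbol\phi_i$ are uniform Dirichlet vectors, and the $\boldsymbol z_i$ are standard Gaussian vectors, all independent. The level $\sigma$ is also unknown. How many samples determine $\cS$ up to error $\varepsilon$?

The main theorem of \citet{saberi2023} answers that, for simplices of reasonably regular shape,
\begin{equation}
\label{eq:claim}
n=\tilde O\left(K^2/\varepsilon^2\right)e^{O(K/\SNR^2)}
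\end{equation}
samples are enough.\footnote{They write $\Omega$ in the exponent. We read it as $O$, as their extended version does. Constants may depend on the shape parameters, and $\tilde O$ hides logarithms of $K$, $1/\varepsilon$ and the inverse failure probability.} Their error is the $\ell_2$ distance between the uniform densities. Their appendix and their extended version \citep{saberi2025} make the same claim for total variation (TV).

Neither version can be proved as printed, because both are false. At $\SNR\asymp\sqrt K$, Theorem~\ref{thm:lower} shows that TV error $\varepsilon$ requires order $K^{5/2}/\varepsilon^2$ samples, and that $\ell_2$ error $\varepsilon$ requires order $K^{5/2}/\varepsilon^4$ at unit volume. What we prove, in Theorem~\ref{thm:main}, is that
\begin{equation}
\label{eq:ours}
n=\tilde O\left(\frac{K^2}{\varepsilon}+\frac{K}{\SNR}\cdot\frac{K^2}{\varepsilon^2}\right)e^{O(K/\SNR^2)}
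\end{equation}
samples suffice in TV, for every $K\ge1$ and every unknown $\sigma\ge0$. This gives \eqref{eq:claim} when $\SNR\gtrsim K$, and also when $\SNR\lesssim\sqrt{K/\log K}$. More generally, the factor $K/\SNR$ appears in our lower bound too. Hence \eqref{eq:ours} implies the TV form of \eqref{eq:claim} on every range of $K$ and $\SNR$ where that form is valid.

The proof has three steps. 1) We select any noisy simplex that agrees with the data on half-spaces. 2) We show that such agreement locates each facet roughly. 3) We apply the rough bound to a high power of the affine map between the true and the selected simplex, which divides the error by the exponent. No bounding ball, quantization, density tournament or multivariate Fourier transform is needed. The outside tools are the Vapnik--Chervonenkis inequality and basic facts about log-concave variables on the line.

\subsection{Related Works}

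Earlier results fall into two groups, according to whether the samples are clean or noisy. For clean samples, \citet{anderson2013} gave a polynomial-time algorithm based on third moments. \citet{najafi2021} showed that the smallest enclosing simplex succeeds with $\tilde O(K^2/\varepsilon)$ samples, which is the rate \eqref{eq:ours} at $\sigma=0$.

For noisy samples, the closest works are \citet{saberi2023,saberi2025}, and theirs is the only argument for \eqref{eq:claim} that we know. Both papers first learn the noisy density from a finite list of candidates, in the spirit of \citet{ashtiani2018}. They then argue that the difference of two simplex densities keeps a fixed share of its energy in a fixed frequency band. This step fails for nearby simplices: the function $\one_{[0,1]}-\one_{[t,1+t]}$ has energy $2t$, of which only $O(\alpha t^2)$ lies at frequencies below $\alpha$. \citet{boushehrian2025} study general distribution classes with a low-frequency property as an assumption. As for lower bounds, \citet{saberi2025} state one of order $K^3\sigma^2/\varepsilon^2+K/\varepsilon$, which is quadratic in the noise level where ours is linear. \citet{li2026} give two-point lower bounds and leave open the joint dependence of the rate on $n$ and $\sigma$.

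Several of our ingredients are borrowed. Minimum distance estimation over half-spaces is classical \citep[see][]{donoho1988}, and \citet{compton2026} develop minimum distance estimators with Hellinger guarantees from VC bounds. Recognizing a vertex direction by its third moment is the idea of \citet{anderson2013}. Our test function is a deconvolution kernel in the sense of \citet{stefanski1990}. As in \citet{saberi2023}, the exponential factor is the cost of inverting the noise on a band of frequencies. Bounding a group element through its powers is the escape argument from the theory of groups without small subgroups \citep[see][]{tao2014}.

Section~\ref{sec:notation} fixes notation and recalls standard facts. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:theorems} proves two side results on which the main theorem does not depend. Appendix~\ref{app:lemmas} proves two short lemmas.

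\section{Notation and Definitions}
\label{sec:notation}

Put $N=K+1$. The letters $c,C$ denote positive absolute constants that may change from line to line. Inside proofs, $O(\cdot)$ also hides absolute constants. The variables $Z,Z'$ are standard normal and independent of everything else.

For a nondegenerate simplex $\cS\subset\R^K$, let $f_\cS$ be its uniform density, $\mathcal L_{\max}$ its diameter, $\mathcal A_{\max}$ its largest facet area, and $h_{\min}=K\Vol(\cS)/\mathcal A_{\max}$ its smallest height. The samples \eqref{eq:model} have law $f_\cS*G_\sigma$, where $G_\sigma=\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$. We write $\TV(\cS,\cS')$ for the TV distance between the two uniform laws.

\begin{definition}[Isoperimetricity and SNR, as in \citealp{saberi2023}]
A simplex is $(\underline\theta,\bar\theta)$-isoperimetric if $\mathcal A_{\max}\le\bar\theta\Vol(\cS)^{(K-1)/K}$ and $\mathcal L_{\max}\le\underline\theta K\Vol(\cS)^{1/K}$. Its signal-to-noise ratio is $\SNR=\mathcal L_{\max}/(K\sigma)$.
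\end{definition}

\begin{definition}[Half-space distance]
For laws $P,Q$ on a Euclidean space, let
\[
d(P,Q)=\sup_{H\text{ half-space}}\left|\sqrt{P(H)}-\sqrt{Q(H)}\right|.
\]
For random variables, $d$ denotes the distance between their laws.
\end{definition}

The distance $d$ obeys the triangle inequality and does not increase under affine maps. It also does not increase when the same independent variable $W$ is added to both sides. This follows from the triangle inequality in $L^2$, since $\sqrt{\PP(U+W\in H)}$ is the $L^2$ norm of $\sqrt{\PP(U+W\in H\mid W)}$.

\paragraph{Log-concave variables.}
Log-concavity is preserved by affine maps and independent sums, so every one-dimensional marginal of a noisy simplex is log-concave (we include constants). A nonconstant real log-concave $W$ has density at most $1/\sqrt{\Var W}$, and $\PP(|W|>t\|W\|_{L^2})\le Ce^{-ct}$ for $t\ge0$ \citep[Section~5]{lovasz2007}. Consequently, for log-concave $W$,
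\begin{equation}
\label{eq:smallball}
\PP(|W|\le t)\ge\tfrac1{16}\quad\Longrightarrow\quad\|W\|_{L^2}\le Ct.
\end{equation}
Indeed, if $\sqrt{\Var W}>\|W\|_{L^2}/10$, this follows from the density bound. Otherwise, unless $W=0$, Chebyshev's inequality gives $\PP(|W|\le\|W\|_{L^2}/2)<1/16$.

\paragraph{The standard simplex.}
Let $\bx$ be a uniform column vector in $\cS_0=\{x\in\R^N:x\ge0,\ \sum_j x_j=N\}$. We write linear functionals as row vectors, with standard basis $e_1,\ldots,e_N$. For a row $b$, let $|b|$ and $|b|_1$ be its Euclidean and $\ell_1$ norms, and let $b^{(j)}$ be $b$ with its $j$th entry set to zero. We also use the norm
\[
\|b\|=|b|+|b\one|,\qquad\text{which satisfies}\qquad\|b^{(j)}\|\le2\|b\|.
\]
If $\Gamma\sim\mathrm{Gamma}(N,1)$ is independent of $\bx$, then $\boldsymbol\xi=\Gamma\bx/N$ has i.i.d.\ standard exponential entries. The $k$th cumulant of $b\boldsymbol\xi$ is $(k-1)!\,p_k$, where $p_k=\sum_jb_j^k$. Hence
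\begin{equation}
\label{eq:moments}
\E\, b\bx=p_1,\qquad
\E(b\bx)^2=\frac{N(p_1^2+p_2)}{N+1},\qquad
\E(b\bx)^3=\frac{N^2(p_1^3+3p_1p_2+2p_3)}{(N+1)(N+2)}.
\end{equation}
In particular, $\Var(b\bx)=(Np_2-p_1^2)/(N+1)\le|b|^2$.

Each coordinate $x_j$ has density $\frac KN(1-u/N)^{K-1}\le1$ on $[0,N]$. Moreover, $\bx=x_je_j^T+(1-x_j/N)\tilde\bx$, where $\tilde\bx$ is independent of $x_j$ and uniform on the facet where the $j$th coordinate vanishes. Therefore
\begin{equation}
\label{eq:cone}
b\bx=\alpha x_j+b\tilde\bx,\qquad
\alpha=b_j-\frac{b\tilde\bx}{N}\ge b_j-|b^{(j)}|,\qquad
\tfrac12\|b^{(j)}\|^2\le\E(b\tilde\bx)^2\le2\|b^{(j)}\|^2.
\end{equation}
The last two bounds come from \eqref{eq:moments} in one dimension less.

\subsection{Problem Definition}

Given $\varepsilon,\delta\in(0,1/2]$, we seek a simplex $\widehat\cS$ with $\TV(\cS,\widehat\cS)\le\varepsilon$ with probability at least $1-\delta$. We work over the nested classes
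\[
\mathbb M_s=\{(\cS,\sigma):\ 0\le N\sigma\le s\,h_{\min}(\cS)\},\qquad s\ge0.
\]
Isoperimetricity gives $h_{\min}\ge\mathcal L_{\max}/(\underline\theta\bar\theta)$. So the setting of \citet{saberi2023} is covered by
\begin{equation}
\label{eq:s}
s=2\underline\theta\bar\theta/\SNR.
\end{equation}

The $\ell_2$ problem is the same problem on another scale. We have
\[
\Vol(\cS)\|f_\cS-f_{\cS'}\|_2^2=\frac{\Vol(\cS\triangle\cS')}{\Vol(\cS')},\qquad
\TV(\cS,\cS')=1-\frac{\Vol(\cS\cap\cS')}{\max\{\Vol(\cS),\Vol(\cS')\}}.
\]
It follows that
\begin{equation}
\label{eq:l2}
\TV(\cS,\cS')\le\Vol(\cS)\|f_\cS-f_{\cS'}\|_2^2\le4\TV(\cS,\cS'),
\end{equation}
where the second inequality assumes $\TV(\cS,\cS')\le1/2$.

\section{Statistical Learning of Noisy Simplices}
\label{sec:main}

We begin with an outline.

(\emph{Density selection}): The data determine the noisy law up to a distance $\Delta\approx\sqrt{K/n}$ in the metric $d$.

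(\emph{Locating a facet}): The marginal density normal to a facet has a jump. An error of order $\sqrt\rho$ in $d$ cannot hide this jump at resolution $\rho$, so it determines the facet up to $O(\rho)$. Noise costs a factor $e^{O(s^2/\rho^2)}$.

(\emph{Denoising}): Let $B$ map one simplex onto the other. Up to additional Gaussian noise, each application of $B$ moves a marginal by at most $\Delta$. So the facet bound holds for $B^m$ with $m\approx\sqrt\rho/\Delta$, and $B$ itself moves each facet by only $O(\rho/m)\approx\Delta\sqrt\rho$.

\subsection{Density Selection}

Let $P_n$ be the empirical law of $n$ i.i.d.\ samples from $P$. We use the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1, with Sauer's lemma]{boucheron2005}. For a class of sets of VC dimension $N$, it states that with probability at least $1-\delta$ every set $H$ in the class satisfies
\[
|P(H)-P_n(H)|\le\Delta_n\sqrt{\max\{P(H),P_n(H)\}},\qquad
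\Delta_n=2\sqrt{\frac{N\log(2n+1)+\log(8/\delta)}{n}}.
\]
Half-spaces in $\R^K$ have VC dimension $N$, so $d(P,P_n)\le\Delta_n$ on this event.

\paragraph{The estimator.} Output any $(\widehat\cS,\hat\sigma)\in\mathbb M_s$ with $d(f_{\widehat\cS}*G_{\hat\sigma},P_n)\le2\Delta_n$, or an arbitrary pair if there is none.\footnote{The factor $2$ lets us take the first such pair in a list of all pairs with rational parameters, so the choice is measurable.} If the true pair lies in $\mathbb M_s$, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:selected}
d\big(f_{\widehat\cS}*G_{\hat\sigma},\,f_\cS*G_\sigma\big)\le3\Delta_n.
\end{equation}
The data play no further role.

\subsection{Locating a Facet}

We first record that $d$ controls low moments. The proof is in Appendix~\ref{app:lemmas}.

\begin{lemma}[Moments]
\label{lem:moments}
Let $U,V$ be real log-concave variables with $d(U,V)\le\eta\le1/4$ and $\|U\|_{L^2}\le R$. Then $|\E U^k-\E V^k|\le C\eta R^k$ for $k=1,2,3$.
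\end{lemma}

The next lemma says that a marginal which resembles a facet marginal comes from a direction close to a facet normal. It tolerates extra noise $\tau$ on one side, and this is how we handle the unknown variance.

\begin{lemma}[Rough location of a facet]
\label{lem:facet}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\rho\le c_0$ and $r,\tau\ge0$. Put $U=x_i$ and $V=b\bx+\tau Z'$, for any index $i$ and any row $b$. If
\[
d(U+rZ,V+rZ)\le\eta:=c_0\sqrt\rho\,e^{-3r^2/\rho^2},
\]
then some index $j$ satisfies $|b_j-1|\le C_0\sqrt\rho$ and $\|b^{(j)}\|\le C_0\rho$.
\end{lemma}

\begin{proof}
We take $c_0$ sufficiently small throughout. Define
\[
\psi(t)=\left(\frac{\sin(t/\rho)}{t/\rho}\right)^2,\qquad J(W)=-\E\,\psi'(W).
\]
Note that $0\le\psi(t)\le\min\{1,\rho^2/t^2\}$ and $\int\psi=\pi\rho$. The number $J(W)$ measures how much the density of $W$ rises near $0$.

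\emph{Step 1: $U$ has a jump.} The density of $U$ has distributional derivative $\frac KN\delta_0-\mu$. Here $\mu$ is a positive measure on $(0,N]$ with mass at most $1$, and with density at most $1$ on $(0,1]$. For $\alpha>0$ and $w\in\R$, integration by parts gives
\begin{equation}
\label{eq:jump}
J(\alpha U+w)=\frac1\alpha\left(\frac KN\psi(w)-\int\psi(\alpha u+w)\,\mathrm d\mu(u)\right)\le\frac{\psi(w)}\alpha.
\end{equation}
The equality also shows that $J(U)\ge\frac12-\pi\rho-\rho^2\ge\frac25$.

\emph{Step 2: $V$ has a jump.} Put $g(t)=\E\,\psi'(t+\mathrm irZ)$. Then $\E\,g(t+rZ)=\psi'(t)$. Indeed, the corresponding identity holds for each exponential $e^{\mathrm i\omega t}$, and $\psi'$ is a superposition of these over $|\omega|\le2/\rho$.

Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$, Cauchy's estimate on discs of radius $\rho$ gives $|\psi''(t+\mathrm iu)|\le Ce^{2|u|/\rho}/(\rho^2+t^2)$. Hence $|g'(t)|\le Ce^{2r^2/\rho^2}/(\rho^2+t^2)$.

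Let $F_1,F_2$ be the distribution functions of $U+rZ$ and $V+rZ$. As $U$ is nonnegative with density at most $1$, we have $F_1(t)\le|t|+r$. So $|F_1-F_2|\le\eta(2\sqrt{F_1}+\eta)\le3\eta\sqrt{|t|+r+\rho}$, and
\[
|J(U)-J(V)|\le\int|F_1-F_2|\,|g'|\le C\eta\,e^{2r^2/\rho^2}\,\frac{\sqrt{r+\rho}}{\rho}\le Cc_0.
\]
Thus $J(V)\ge1/4$.

\emph{Step 3: one entry of $b$ dominates.} If $\tau>0$, the density of $V$ has derivative at most $1/\tau^2$, so $J(V)\le\pi\rho/\tau^2$. Hence $\tau^2\le4\pi\rho$.

By Lemma~\ref{lem:moments}, the first three moments of $U+rZ$ and $V+rZ$ differ by at most $C\eta(2+r)^k$, $k=1,2,3$. Adding $rZ$ to a variable $W$ changes these moments by $0$, $r^2$ and $3r^2\E W$. Since $\eta(2+r)^3\le C\sqrt\rho$ and $\tau^2\le C\rho$, the first three moments of $b\bx$ and $x_i$ agree up to $O(\sqrt\rho)$. By \eqref{eq:moments}, each of $p_1,p_2,p_3$ equals $1+O(\sqrt\rho)$.

Let $b_j$ be the largest entry of $b$. Then $p_3/p_2\le b_j\le\sqrt{p_2}$. So $b_j=1+O(\sqrt\rho)$ and $|b^{(j)}|^2=p_2-b_j^2=O(\sqrt\rho)$.

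\emph{Step 4: the remaining entries cannot blur the jump.} By \eqref{eq:cone} and Step 3, we have $V=\alpha x_j+W$ with $\alpha\ge1/2$ and $W=b\tilde\bx+\tau Z'$. Apply \eqref{eq:jump} conditionally on $(\tilde\bx,Z')$:
\[
\tfrac14\le J(V)\le2\,\E\,\psi(W)\le2\,\PP(|W|\le4\rho)+\tfrac18.
\]
Since $W$ is log-concave, \eqref{eq:smallball} gives $\|b\tilde\bx\|_{L^2}\le\|W\|_{L^2}\le C\rho$. By \eqref{eq:cone}, $\|b^{(j)}\|\le C\rho$.
\end{proof}

\subsection{Denoising}

A union bound converts displacements of facets into total variation. The details are in Appendix~\ref{app:lemmas}.

\begin{lemma}[From facets to total variation]
\label{lem:tv}
Let $B$ be an $N\times N$ matrix whose columns each sum to $1$. If $\|aB-a\|\le|a|/5$ for every row $a$, then $\TV(\cS_0,B\cS_0)\le C\sum_i\|(e_iB)^{(i)}\|$.
\end{lemma}

\begin{theorem}[Recovery of simplices from additive noise]
\label{thm:denoise}
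If $(\cS,\sigma),(\cS',\sigma')\in\mathbb M_s$ and $d(f_\cS*G_\sigma,f_{\cS'}*G_{\sigma'})\le\Delta$ for some $\Delta>0$, then
\[
\TV(\cS,\cS')\le CKe^{CKs^2}\left(\Delta\sqrt s+\Delta^2\right).
\]
\end{theorem}

\begin{proof}
By symmetry, assume $\sigma\le\sigma'$. Use $N$ times the barycentric coordinates of $\cS$. Then $\cS$ becomes $\cS_0$, and $\cS'$ becomes $B\cS_0$ for a matrix $B$ whose columns each sum to $1$. The noisy laws are those of $\bx+\sigma\boldsymbol\zeta$ and $B\bx+\sigma'\boldsymbol\zeta$, for a centered Gaussian vector $\boldsymbol\zeta$. Each $\sigma\zeta_i$ has standard deviation at most $N\sigma/h_{\min}\le s$. Apply a row $a$ to both vectors and add the same independent Gaussian to both results. This shows that
\begin{equation}
\label{eq:onestep}
\text{for every }t\ge s|a|_1\text{ there is }t'\ge t\text{ with}\quad d(a\bx+tZ,\ aB\bx+t'Z)\le\Delta.
\end{equation}

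Choose a small absolute constant $c_1$, then a large one $C_1$, and set
\[
\Lambda=C_1e^{C_1Ns^2},\qquad
\rho=\min\left\{s,\frac{c_1}{\sqrt N}\right\}+\Lambda^2\Delta^2,\qquad
m=\left\lfloor\frac{\sqrt\rho}{\Lambda\Delta}\right\rfloor\ge1.
\]
If $\Lambda^2\Delta^2>c_1/\sqrt N$, the theorem holds because $\TV\le1$. So assume $\rho\le2c_1/\sqrt N$. Since $s^2/\rho^2\le1+Ns^2/c_1^2$, the choice of constants ensures
\begin{equation}
\label{eq:constants}
\rho\le c_0,\qquad C_0\sqrt\rho+C_0\rho\sqrt N\le\tfrac1{10},\qquad m\Delta\le\sqrt\rho/\Lambda\le c_0\sqrt\rho\,e^{-12s^2/\rho^2}.
\end{equation}

\emph{Step 1: means and variances.} Let $|a|\le1$. Take $t=s\sqrt N$ in \eqref{eq:onestep}, subtract $a\one$ from both variables, and apply Lemma~\ref{lem:moments} with $R^2=1+Ns^2$. Since $t'\ge t$ and $a$ is arbitrary, we get
\begin{equation}
\label{eq:meanvar}
|B\one-\one|\le\Lambda\Delta,\qquad\Var(aB\bx)\le\Var(a\bx)+\Lambda\Delta.
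\end{equation}

\emph{Step 2: the first $m$ powers of $B$ are near the identity.} We claim that, after relabeling the vertices of $\cS'$,
\begin{equation}
\label{eq:powers}
|(B^k)_{ii}-1|\le C_0\sqrt\rho,\qquad\|(e_iB^k)^{(i)}\|\le C_0\rho\qquad(1\le i\le N,\ 0\le k\le m).
\end{equation}
By \eqref{eq:constants}, these bounds imply $|e_iB^k|_1\le2$. They also imply $\|B^k-I\|_{\mathrm{op}}\le1/10$ in the Euclidean operator norm, as the off-diagonal part has Frobenius norm at most $C_0\rho\sqrt N$.

The case $k=0$ is trivial. Suppose the claim holds for all exponents below $k$. Starting from $t=2s$, apply \eqref{eq:onestep} successively to $a=e_i,e_iB,\ldots,e_iB^{k-1}$, using each $t'$ as the next $t$. The triangle inequality gives
\[
d(x_i+2sZ,\ e_iB^k\bx+t'Z)\le k\Delta\qquad\text{for some }t'\ge2s.
\]
By \eqref{eq:constants}, Lemma~\ref{lem:facet} applies to $b=e_iB^k$ with $r=2s$ and $\tau^2=t'^2-4s^2$. It yields an index $j(i)$, and it remains to arrange that $j(i)=i$.

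Let $k=1$. If $j(i)=j(i')=j$ for some $i\ne i'$, then $a=(e_i+e_{i'})/2$ satisfies $|aB-e_j|=O(\sqrt\rho)$. By \eqref{eq:moments},
\[
\Var(aB\bx)-\Var(a\bx)=\frac{N}{2(N+1)}+O(\sqrt\rho).
\]
For small $c_1$ this contradicts \eqref{eq:meanvar}, since $\Lambda\Delta\le\sqrt\rho$. So $j(\cdot)$ is a permutation, and we relabel to make it the identity. For $k\ge2$, writing $B^k=B^{k-1}B$ gives $\|B^k-I\|_{\mathrm{op}}\le0.21$. Then $(B^k)_{ii}>C_0\rho$, which forces $j(i)=i$. This proves \eqref{eq:powers}.

By \eqref{eq:meanvar}, we also have $|B^k\one-\one|\le\sum_{l<k}|B^l(B\one-\one)|\le2m\Lambda\Delta\le2\sqrt\rho\le1/10$. Together with the operator norm bound, this gives
\begin{equation}
\label{eq:near}
\|aB^k-a\|\le|a|/5\qquad\text{for every row }a\text{ and }0\le k\le m.
\end{equation}

\emph{Step 3: divide by $m$.} Fix $i$ and write $e_iB=\beta e_i+w$, where $w=(e_iB)^{(i)}$ and $\beta\ge9/10$. Put $\gamma=\sum_{k=0}^{m-1}\beta^k$. By \eqref{eq:near},
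\[
e_iB^m=\beta^me_i+\sum_{k=0}^{m-1}\beta^{m-1-k}\,wB^k=\beta^me_i+\gamma w+u,\qquad\|u\|\le\gamma\|w\|/5.
\]
Setting the $i$th entry to zero and using \eqref{eq:powers} gives $\gamma\|w\|\le C_0\rho+2\|u\|$. Hence $\gamma\|w\|\le2C_0\rho$ and $\|u\|\le1/10$. The $i$th entry then gives $\beta^m\ge(B^m)_{ii}-\|u\|\ge1/2$, so $\gamma\ge m/2$. Therefore
\[
\|w\|\le\frac{4C_0\rho}{m}\le8C_0\Lambda\Delta\sqrt\rho\le8C_0\Lambda^2\left(\Delta\sqrt s+\Delta^2\right).
\]
Sum over $i$ and apply Lemma~\ref{lem:tv}, whose hypothesis is \eqref{eq:near} with $k=1$.
\end{proof}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $K\ge1$ and $(\cS,\sigma)\in\mathbb M_s$. With probability at least $1-\delta$, the estimator satisfies
\begin{equation}
\label{eq:rate}
\TV(\cS,\widehat\cS)\le CKe^{CKs^2}\left(\Delta_n\sqrt s+\Delta_n^2\right).
\end{equation}
In particular, $\TV(\cS,\widehat\cS)\le\varepsilon$ on this event once
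\begin{equation}
\label{eq:n}
n\ge Ce^{CKs^2}\left(\frac K\varepsilon+\frac{K^2s}{\varepsilon^2}\right)\left(K\log\frac K\varepsilon+\log\frac1\delta\right).
\end{equation}
For isoperimetric simplices this is the bound \eqref{eq:ours}. The guarantee $\|f_\cS-f_{\widehat\cS}\|_2\le\varepsilon$ holds once \eqref{eq:n} holds with $\min\{\varepsilon^2\Vol(\cS)/4,\,1/2\}$ in place of $\varepsilon$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:denoise} and \eqref{eq:selected} give \eqref{eq:rate}. Solving for $n$ gives \eqref{eq:n}, because the exponential absorbs the dependence of $\log n$ on $s$. The last two statements follow from \eqref{eq:s} and \eqref{eq:l2}.
\end{proof}

The learner does not need to know $\sigma$, $\SNR$ or the shape parameters. The classes $\mathbb M_s$ are nested, so given $n,\varepsilon,\delta$ it can use the largest $s$ that satisfies \eqref{eq:n}.

\subsection{Necessity of the Correction}

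The next result shows that both of our departures from \eqref{eq:claim} are forced.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $K\ge3$, $\nu>0$ and $0<\varepsilon\le c$. There are a known noise level and a finite family of $(C,C)$-isoperimetric simplices of volume $1$, all with $c\nu\le\SNR\le C\nu$, such that the following holds. Any estimator that outputs a simplex with TV error at most $\varepsilon$, with probability at least $9/10$ on each member, needs
\[
n\ge\frac{cK^3}{\nu\,\varepsilon^2}.
\]
For $\ell_2$ error at most $\varepsilon$, it needs $n\ge cK^3/(\nu\varepsilon^4)$.
\end{theorem}

\citet{saberi2023} also have an intermediate theorem on learning the noisy density itself. It is unaffected by the correction, and our proof does not use it. For completeness we include it, with a condensed version of their covering argument.

\begin{theorem}[Learning the noisy density]
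\label{thm:density}
Let $\cS$ be $(\underline\theta,\bar\theta)$-isoperimetric and let $\sigma\ge0$ be arbitrary and unknown. From $CK^2\varepsilon^{-2}\log\big(K\underline\theta\bar\theta/(\varepsilon\delta)\big)$ samples one can find, with probability at least $1-\delta$, a noisy simplex within TV distance $\varepsilon$ of $f_\cS*G_\sigma$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}.

\section{Conclusions}
\label{sec:conc}

A noisy simplex can be learned by matching the data on half-spaces, and the analysis rests on a one-dimensional lemma and an iteration. For $\SNR\gtrsim\sqrt K$, noise adds $\tilde O(K^3/(\SNR\,\varepsilon^2))$ samples to the noiseless bound $\tilde O(K^2/\varepsilon)$, and the added term is optimal up to logarithms. The noiseless rate therefore persists down to $\SNR\approx K/\varepsilon$, and not down to $\sqrt K$. We have not optimized the exponential factor at lower $\SNR$, and we make no claim about running time. Both are natural directions for further work.

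\appendix

\section{Proof of Theorems}
\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the hypercube method of \citet{assouad1983}. Identify $\R^K$ isometrically with the hyperplane containing $\cS_0$, and put $\sigma=1/\nu$ and $q=\lfloor N/4\rfloor$. Choose $2q$ disjoint pairs $\{k,l\}$ of coordinates, and call the corresponding orthonormal rows $(e_k-e_l)/\sqrt2$ by the names $u_1,\ldots,u_q,w_1,\ldots,w_q$. For $M\in\{\pm1\}^{q\times q}$, let $\cS_M$ be the image of $\cS_0$ under the shear
\[
x\mapsto x+\lambda\sum_{i,j}M_{ij}(w_jx)\,u_i^T,\qquad\lambda=C_2\,\varepsilon\,q^{-3/2}.
\]
Here $C_2$ is a large absolute constant, and $\varepsilon$ is small in terms of $C_2$.

The shear preserves volume and is within $\lambda q\le1/2$ of the identity in operator norm. So $\mathcal L_{\max}\asymp h_{\min}\asymp N$ and $\Vol(\cS_M)^{1/K}=(N^K\sqrt N/K!)^{1/K}\asymp1$. Hence $\cS_M$ is $(C,C)$-isoperimetric and $\SNR\asymp\nu$. A common rescaling of the simplices and the noise makes the volume $1$ and changes neither these properties nor TV distances. By \eqref{eq:l2}, it thus suffices to prove the TV statement for the unscaled family.

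Let $\Pi$ be the projection orthogonal to $u_1,\ldots,u_q$. The shear does not change $\Pi\bx$. This vector determines each $w_j\bx$, and each $T_i=(x_k+x_l)/\sqrt2$, where $\{k,l\}$ is the pair defining $u_i$. Given $\Pi\bx$, the $u_i$-coordinates of the sheared point are independent and uniform on the intervals $\lambda\sum_jM_{ij}w_j\bx+[-T_i,T_i]$.

\emph{Separation.} Let $D=M-M'$ have rows $D_i$, and put $t_i=\lambda\sum_jD_{ij}w_j\bx$. Then
\[
\TV(\cS_M,\cS_{M'})=1-\E\prod_i\left(1-\frac{|t_i|}{2T_i}\right)_+\ge1-\E\exp\left(-\sum_i\frac{|t_i|}{2T_i}\right).
\]
The ratios are scale invariant, so we may replace $\bx$ by $\boldsymbol\xi$. Then $t_i$ is log-concave and independent of $T_i$, with $\|t_i\|_{L^2}=\lambda|D_i|$. Markov's inequality and \eqref{eq:smallball} give $\E|t_i|\ge c\lambda|D_i|$.

Put $Y=\sum_i|t_i|\one\{T_i\le1/2\}$ and $r=\lambda\sum_i|D_i|\le2C_2\varepsilon$. Then $\E Y\ge cr$ and $\E Y^2\le r^2$. Writing $\mathrm{Ham}$ for the Hamming distance, we obtain for small $\varepsilon$
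\[
\TV(\cS_M,\cS_{M'})\ge\E(Y-Y^2/2)\ge cr/2\ge c\lambda\,\mathrm{Ham}(M,M')/\sqrt q.
\]
For large $C_2$, a TV distance of at most $2\varepsilon$ therefore implies $\mathrm{Ham}(M,M')\le q^2/10$.

\emph{Neighbors are hard to distinguish.} Let $p$ be the density of $\mathrm{Unif}[-T,T]+\sigma Z$. Its Fisher information $\mathcal I=\int(p')^2/p$ is at most $C/(T\sigma)$. For $T\le\sigma$, this follows from $\mathcal I\le\sigma^{-2}$. For $T>\sigma$ and $t\ge0$, put $z=(t-T)/\sigma$ and let $\varphi$ be the standard normal density. Then $|p'(t)|\le\varphi(z)/(2T\sigma)$ and $p(t)\ge\varphi(|z|+2)/T$. The bound follows because $p$ is even and $\varphi(z)^2/\varphi(|z|+2)$ is integrable. By Cauchy--Schwarz, $\int(\sqrt p-\sqrt{p(\cdot-t)})^2\le t^2\mathcal I/4$ for every shift $t$.

Suppose $M,M'$ differ only in entry $(i,j)$. Given $\Pi\bx$, their noisy laws differ only by a shift of size $2\lambda|w_j\bx|$ in the independent $u_i$-coordinate. By convexity, the squared Hellinger distance between the noisy laws is at most
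\[
\frac{C\lambda^2}{\sigma}\,\E\frac{(w_j\bx)^2}{T_i}\le\frac{C\lambda^2}\sigma.
\]
Here the expectation equals $\sqrt2$: the integrand is homogeneous of degree one and $\E\Gamma=N$, so we may again replace $\bx$ by $\boldsymbol\xi$. The laws of $n$ samples are thus within TV distance $C\lambda\sqrt{n/\sigma}$.

\emph{Conclusion.} Given a successful estimator, let $\cS_{\widehat M}$ be the member of the family nearest to its output. By the separation bound, $\E\,\mathrm{Ham}(\widehat M,M)\le q^2/5$ for every $M$. Average over $M$ and over the entries. Some two neighbors are then distinguished by a test whose two error probabilities sum to at most $2/5$. So $C\lambda\sqrt{n/\sigma}\ge3/5$, which gives $n\ge cK^3\sigma/\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Put $\kappa=\underline\theta\bar\theta\ge1$, $D=\mathcal L_{\max}+\sigma$, $R=|\by_1-\by_2|$ and $T=CN/\delta$. By \eqref{eq:moments}, the component of $\by_1-\by_2$ along a longest edge has standard deviation at least $cD/N$. Apply the log-concave density bound and Markov's inequality. With probability at least $1-\delta/2$, we have $D/T\le R\le TD$ and every vertex is within $TD$ of $\by_1$.

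On this event the $KN+1$ parameters of $(\cS,\sigma)$ lie in a known box of side $2T^2R$. Cover it by cubes of side $\mu=c\varepsilon R/(\kappa TN^3)$, and pick one nondegenerate pair from each cube. This gives $M\le(C\kappa T^3N^3/\varepsilon)^{KN+1}$ candidates. We claim that the candidate $(\cS',\sigma')$ from the true cube has its noisy law within TV distance $\varepsilon/6$ of the truth.

If $\sigma\ge D/2$, condition on $\boldsymbol\phi$ in \eqref{eq:model}. Pinsker's inequality for the two Gaussians bounds the distance by $C\mu\sqrt K/\sigma\le\varepsilon/6$.

Otherwise $h_{\min}\ge D/(2\kappa)$, and we condition on $\boldsymbol z$. Let $B$ describe $\cS'+\sigma'\boldsymbol z$ in the barycentric coordinates of $\cS+\sigma\boldsymbol z$. The entries of $B-I$ are at most $\eta=2\kappa\mu(\sqrt K+|\boldsymbol z|)/D$ in absolute value. The conditional distance is at most $CN^2\eta$, by Lemma~\ref{lem:tv} if $N^2\eta\le1/10$ and trivially otherwise. Its mean is at most $\varepsilon/6$, which proves the claim.

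Finally, given $M$ candidates and $C\varepsilon^{-2}\log(M/\delta)$ fresh samples, the minimum distance estimate has TV error at most three times that of the best candidate plus $\varepsilon/2$, with probability at least $1-\delta/2$ \citep[Theorem~6.3, with Hoeffding's inequality]{devroye2001}.
\end{proof}

\section{Proof of Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For either sign, $\PP(\pm U>4R)\le1/16$, so $\PP(\pm V>4R)\le(1/4+\eta)^2\le1/4$. By \eqref{eq:smallball}, $\|V\|_{L^2}\le CR$. The log-concave tail bound now gives, for $t\ge0$,
\[
|\PP(\pm U>t)-\PP(\pm V>t)|\le\eta\left(\sqrt{\PP(\pm U>t)}+\sqrt{\PP(\pm V>t)}\right)\le C\eta\,e^{-ct/R}.
\]
Integrate against $kt^{k-1}\,\mathrm dt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
If $|b-e_i|\le1/4$, then \eqref{eq:cone} with $j=i$ has $\alpha\ge1/2$. Since $x_i$ has density at most $1$,
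\[
\PP(b\bx<0)\le\PP(x_i<2|b\tilde\bx|)\le2\,\E|b\tilde\bx|\le3\|b^{(i)}\|.
\]
The hypothesis shows that $B$ is invertible and that $\|aB^{-1}-a\|\le|a|/4$. So the bound above applies to both $b=e_iB$ and $b=e_iB^{-1}$. Write $e_iB=\beta e_i+w$, with $w=(e_iB)^{(i)}$ and $\beta\ge4/5$. Then $\beta e_iB^{-1}=e_i-wB^{-1}$, so $\|(e_iB^{-1})^{(i)}\|\le C\|w\|$. Hence
\begin{align*}
\TV(\cS_0,B\cS_0)&=\max\{\PP(B\bx\notin\cS_0),\ \PP(\bx\notin B\cS_0)\}\\
&\le\sum_i\left[\PP(e_iB\bx<0)+\PP(e_iB^{-1}\bx<0)\right]\le C\sum_i\|(e_iB)^{(i)}\|.\qedhere
\end{align*}
\end{proof}

\end{document}
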